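# Trail-Following Convoys beyond the Linear Model: A Fourth-Power Law for Convoy Length and a Modified KdV Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convoy in which each vehicle steers along its predecessor's trail can be tuned so that the linearized propagation $Q$ amplifies no wavelength. This paper asks what the trails then become when the planar geometry is kept exact. We assume constant speed, a stable steering loop, feedforward that is exact on circles, and $|Q(j\nu)|<1$ for $\nu\ne0$, with a quartic gap at $\nu=0$. On a road enlarged by a large factor $R$, the curvature of the trails stays small for at least order $R^4$ vehicles. This order is sharp. On every figure-eight, and on every open road with one full loop, the curvature reaches a level independent of $R$ within order $R^4$ vehicles, although the linear model predicts that it never does. With overestimated, non-amplifying feedforward the order is $R^2$. With exact feedforward, the trails on a closed circuit either break down or converge to a circle, and they converge on large, nearly round circuits. On smooth open roads, the first $O(R^3)$ trails follow the modified Korteweg–de Vries curve flow. If the cubic coefficient of $Q$ is nonzero, a generic gentle bend of between $180^\circ$ and $540^\circ$ therefore makes later vehicles drive a loop far from the bend.

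## I. Introduction

A vehicle that cannot see lane markings can steer along the recorded positions of the vehicle ahead. Its own path then becomes the reference of the next vehicle, so a convoy iterates a map from plane curves to plane curves. Lateral string stability is usually studied by linearizing this map about the road.

Somisetty and Darbha obtained bounded errors using leader information [2]. Li, Darbha and Zhou compared vehicles at equal arc length and showed that onboard sensing alone cannot guarantee attenuation [3]. They later treated heterogeneous vehicles and perturbations, retaining the approximation that successive lateral offsets add [4]. Kumar, Li and Darbha reduced the propagation to a scalar transfer function $Q$, and found that exact curvature feedforward permits $\|Q\|_\infty=1$ [1]. They also proved that the errors still grow without bound on roads that end turned or shifted. Their model therefore predicts its own failure, since the trails leave the region in which it was linearized. This leaves a question: *which paths do the later vehicles drive, and do these paths remain drivable?*

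Related geometric processes are known. Iterated pursuit straightens paths [5], and curve shortening has been used to design rendezvous laws [6]. Goldstein and Petrich realized the modified Korteweg–de Vries (mKdV) equation as a motion of plane curves [7], and Bor et al. connected bicycle tracks with integrable curve flows [8]. The mKdV equation also arises in formal expansions for longitudinal headways [9]. For the curve diffusion flow, finite-time singularities and convergence to circles were established by Chou [10] and Wheeler [11], [12]. We borrow the use of length and area from that theory. To our knowledge, no corresponding results exist for a chain of closed steering loops.

We use the following terms.

- The *trail* $\gamma_i$ is the path of vehicle $i$, and $\kappa_i$ is its curvature. The *road* is $\gamma_0$. It is either *open*, with arc length in $\mathbb R$, or a closed *circuit*.
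- The *bending energy* of a trail is $E_i=\int\kappa_i^2\,dl$.
- A trail is *admissible* if $E_i<\infty$ and $\|\kappa_i\|_\infty\le\kappa_*$. Here $\kappa_*>0$ is any fixed, sufficiently small threshold, independent of the road.
- The *survival number* $N\le\infty$ of an admissible road is the index of the first trail that is not admissible. If $N<\infty$, the convoy *breaks down*.

The contributions concern predecessor-only following at constant speed. Except in item 3, they assume a stable loop, exact feedforward and strict non-amplification, stated as (A1)–(A3) below.

1. *A sharp law for convoy length.* Every admissible road of small bending energy has $N\gtrsim E_0^{-4}$. On figure-eights and loop roads enlarged by a large factor $R$, $N$ is of exact order $R^4$ (Theorem 1). Thus $\|Q\|_\infty=1$ does not bound the amplification of curvature, however gentle the road.
2. *Circuits.* If $N=\infty$ on a circuit, the trails converge geometrically to a circle. This happens on large, nearly round circuits, where lateral errors are therefore bounded without leader information (Theorem 2).
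3. *Feedforward mismatch.* An overestimate that preserves non-amplification reduces the order to $R^2$, and the convoy then breaks down on every circuit (Proposition 6).
4. *The shape of the trails.* On smooth open roads with rapidly decaying curvature, the first $O(R^3)$ trails follow the mKdV flow with relative error $O(R^{-1/2})$ (Theorem 3). When the cubic coefficient of $Q$ is nonzero, generic bends of between $180^\circ$ and $540^\circ$ shed a loop (Corollary 1).

## II. Model and controller

### A. Exact path coordinates

Identify the plane with $\mathbb C$. Let the predecessor's trail be $\gamma(l)$, with $\gamma'=e^{j\theta}$ and $\theta'=\kappa$. The follower is at $\gamma+j\varepsilon e^{j\theta}$ and moves in the direction $\theta+\varphi$. The projection onto the trail is continued along it, so self-crossings cause no ambiguity.

Let $\sigma$ be the follower's own arc length. At constant speed its internal state obeys $d\xi/d\sigma=f(\xi,\delta_c)$, and its path has curvature $h=h(\xi)$. The steering command $\delta_c$ is a function of $(\varepsilon,\varphi,\xi,\kappa,W\kappa)$, where $W(s)=(e^{sL_p}-1)/(sL_p)$ averages over a preview window. We assume that $f$, $h$ and the steering law are smooth and odd, which expresses left–right symmetry. The exact equations are

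$$
\varepsilon'=(1-\kappa\varepsilon)\tan\varphi,\quad
\varphi'=gh-\kappa,\quad
\xi'=gf,\quad
g:=\sigma'=\frac{1-\kappa\varepsilon}{\cos\varphi}. \tag{1}
$$

With $z=(\varepsilon,\varphi,\xi)$, we write them as $z'=F(z,\kappa,W\kappa)$, where $F$ is smooth and odd. The follower's trail, marked by $+$, satisfies

$$
\gamma_+\circ\sigma=\gamma+j\varepsilon e^{j\theta},\qquad
\theta_+\circ\sigma=\theta+\varphi,\qquad
\kappa_+\circ\sigma=h=\frac{\kappa+\varphi'}{g}. \tag{2}
$$

The bicycle model and actuator of [1] give an example. There $\xi$ consists of the sideslip $\beta$, the yaw rate $\dot\psi$, the steering angle and its rate. The functions $f$ and $h$ are linear, and

$$
\delta_c=\hat k_{\rm ff}W\kappa-k_e\varepsilon-k_\psi(\varphi-\beta)-k_\omega(\dot\psi-V\kappa).
$$

### B. Assumptions

The linearization of (1) at zero has the response

$$
\varepsilon^{\rm lin}=H\kappa,\qquad \varphi^{\rm lin}=sH\kappa,\qquad h^{\rm lin}=Q\kappa,\qquad Q=1+s^2H .
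$$

In the example, $Q$ is the transfer function of [1], and $H(0)=(\hat k_{\rm ff}-k_{\rm ff})/k_e$. We assume the following.

- **(A1)** The matrix $A=\partial_zF(0)$ is Hurwitz.
- **(A2)** For small constant curvature $k$, the equilibrium $z_*(k)$ near zero has $\varepsilon=0$. Hence $H(0)=0$ and $Q=1+c_3s^3-c_4s^4+O(s^5)$.
- **(A3)** $|Q(j\nu)|<1$ for $\nu\ne0$, and $c_4>0$.

Fix a unit of length, and put $\Lambda=s/(1+s)$ and $\lambda=|\Lambda(j\nu)|$. Since $h$ depends only on the state, $Q(j\nu)=O(1/|\nu|)$ at infinity. Therefore (A3) gives, for some $c>0$,

$$
1-|Q(j\nu)|^2\ge c\lambda^4\qquad(\nu\in\mathbb R). \tag{3}
$$

In the example, $\hat k_{\rm ff}=k_{\rm ff}$ gives (A2), because the equilibrium equations are linear when $\varepsilon=\varphi=0$. Non-amplifying gains were found numerically in [1]. The next result shows that they always exist below the critical speed.

**Proposition 1 (Existence of designs).** *Consider the bicycle model of [1] below its critical speed, that is, with $d_0>0$ in the notation of [1]. Put $G_0=d_0/(\ell C_fC_r)$. For all large $L_p$, the gains $k_e=G_0/L_p^2$, $k_\psi=G_0/L_p$, $k_\omega=0$, $\hat k_{\rm ff}=k_{\rm ff}$ satisfy (A1)–(A3), and $c_3>0$.*

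*Proof.* We use the polynomials $D,N_e,N_\psi$ of [1, Sec. III-A] and write $A_\delta$ for the actuator. The closed-loop determinant is $s^2D+C_fA_\delta(k_eN_e+k_\psi N_\psi)$, and the quadratic $D$ has positive coefficients. As $L_p\to\infty$, four roots tend to the stable roots of $D$ and $1/A_\delta$. The other two, multiplied by $L_p$, tend to the roots of $x^2+x+1$. This proves (A1).

Put $G=D/(C_fA_\delta N_e)$, $Y=N_\psi/(sN_e)$ and $G_1=G+k_\psi(Y-1)/s$. Then $G(0)=G_0$, $Y(0)=1$, $k_{\rm ff}=G_1(0)$, and

$$
Q=\frac{k_e+k_\psi s+k_{\rm ff}Ws^2}{k_e+k_\psi s+G_1s^2}.
$$

At $s=jx/L_p$, let $P=1+jx$, $u=G_1/G_0$ and $w=k_{\rm ff}W/G_0$. Then

$$
1-|Q|^2=\frac{x^4\Psi(x)}{|P-x^2u|^2},\qquad
\Psi=|u|^2-|w|^2-\frac{2\operatorname{Re}[\bar P(u-w)]}{x^2}.
$$

The last numerator is even in $x$ and vanishes at zero. Also $u\to1$ and $w\to(e^{jx}-1)/(jx)$ uniformly on compact subsets of $\mathbb C$. So $\Psi$ converges, uniformly on bounded intervals, to

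$$
1-\frac{2}{x^2}\Bigl(1-\frac{\sin x}{x}\Bigr)\ge\frac23 .
$$

On the imaginary axis $|G|$ is bounded below and $(Y-1)/s$ is bounded. Hence $|u|$ is bounded below uniformly for large $L_p$, while $|w|=O(1/|x|)$. Thus $\Psi\ge(|u|+|w|)(|u|-|w|-2|P|/x^2)>0$ outside a fixed interval, which proves (A3). Finally, $c_3=(k_{\rm ff}L_p/2-G_1'(0))/k_e\sim L_p^3/2$. ∎

### C. The trail map

Norms and integrals are over $\mathbb R$, or over one lap of a circuit. The constants $c,C>0$, and those implied by $\lesssim$, depend only on the vehicle and controller. They do not depend on $\kappa_*$ once it is small. We write $O_q(Y)$ for a function whose $L^q$ norm is $\lesssim Y$. Circuits satisfy Fenchel's inequality $\int|\kappa|\ge2\pi$, so their length $L$ obeys $LE\ge4\pi^2$ and $L\|\kappa\|_\infty\ge2\pi$.

**Proposition 2 (One follower).** *Assume (A1). Behind an admissible trail, (1) has a unique small bounded solution $z=z^{\rm lin}+\tilde z$, which is periodic on a circuit. For $1\le q\le\infty$,*

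$$
z,\ z',\ z^{\rm lin},\ (z^{\rm lin})'=O_q(\|\kappa\|_q),\qquad
\tilde z,\ \tilde z'=O_q(\|\kappa\|_{3q}^3). \tag{4}
$$

*For two admissible open trails with curvatures $\kappa,\bar\kappa$, the differences satisfy*

$$
\|\Delta\tilde z\|_{H^1}\lesssim(\|\kappa\|_\infty+\|\bar\kappa\|_\infty)^2\|\Delta\kappa\|_2. \tag{5}
$$

*Proof.* Since $F$ is odd, its nonlinear part $\mathcal N$ vanishes to third order. Bounded solutions are the fixed points of

$$
z(l)=z^{\rm lin}(l)+\int_0^\infty e^{At}\mathcal N(z,\kappa,W\kappa)(l-t)\,dt .
$$

This map is a contraction on a small ball of $L^\infty$. On the ball of radius $C\kappa_*$, which contains the Picard iterates, $\mathcal N$ has Lipschitz constant $O(\kappa_*^2)$. Young's inequality applied to the iterates gives the $L^q$ bound on $z$. Applied to $\mathcal N$ and $\Delta\mathcal N$, it bounds $\tilde z$ and $\Delta\tilde z$. The differential equations then bound the derivatives. ∎

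This solution defines $\gamma_+$. It describes a follower that starts on the trail far back on an open road, or has reached its periodic motion on a circuit. By (2) and (4),

$$
\|\kappa_+\|_\infty+\|\kappa_+\|_{H^1}\lesssim\|\kappa\|_2. \tag{6}
$$

The same estimate holds for the linear model $\kappa_i=Q^i\kappa_0$, in which $E_i\le E_0$. That model therefore predicts $N=\infty$ whenever $E_0$ is small.

## III. How long a convoy survives

We assume (A1)–(A3) from now on, except in Section III-E. For slowly varying curvature, $H\kappa\approx c_3\kappa'-c_4\kappa''$. These are the normal velocities of the mKdV flow and the curve diffusion flow. This approximation motivates the estimates below, which hold for every admissible trail.

### A. Bending energy

**Proposition 3 (Slow growth of energy).** *Every admissible trail satisfies $E_+\le E+CE^5$.*

*Proof.* Put $X=\|\kappa\|_2$, $D=\|\Lambda^2\kappa\|_2$, $M=\|\kappa\|_6^3$ and $p=(1-\Lambda^2)\kappa$. The filter $1-\Lambda^2$ has an integrable kernel, so $p=O_q(\|\kappa\|_q)$. By (4) and Hölder's inequality, any product of three of $\kappa,p,\varepsilon,\varphi,\varphi',(Q\kappa)'$ is $O_2(M)$. The multipliers $sH$, $s^2H$ and $H-c_3s(1-\Lambda^2)$ are $O(\lambda^2)$ on the imaginary axis. Hence

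$$
\varphi,\quad\varphi',\quad\varepsilon-c_3p',\quad\kappa-p=O_2(D+M).
$$

By (2), $E_+=\int(\kappa+\varphi')^2/g$, and $1/g=1+\kappa\varepsilon+O(\kappa^2\varepsilon^2+\varphi^2)$. Therefore

$$
E_+=\|\kappa+\varphi'\|_2^2+c_3\int p^3p'+O\bigl(M(D+M)\bigr),
$$

and the integral vanishes. Since $\kappa+\varphi'=Q\kappa+\tilde\varphi'$,

$$
\|\kappa+\varphi'\|_2^2=\|Q\kappa\|_2^2-2\int(Q\kappa)'\tilde\varphi+O(M^2).
$$

Write $\tilde\varphi=\tilde\varepsilon'+(\varphi-\varepsilon')$. The bound $\nu^2|Q|\lesssim\lambda^2(1+|\nu|)$ gives, for any $v\in H^1$,

$$
\Bigl|\int(Q\kappa)'v'\Bigr|\lesssim\|\Lambda^2\kappa\|_2\|v\|_{H^1}. \tag{7}
$$

So the term in $\tilde\varepsilon'$ is $O(DM)$. By (1), $|\varphi-\varepsilon'|\lesssim(|\kappa\varepsilon|+\varphi^2)|\varphi|$, so the other term is $O(M\|\varphi\|_2)$. With (3) and Young's inequality,

$$
E_+\le E-cD^2+CM^2 .
$$

It remains to bound $M$. We have $\|p'\|_2\lesssim\|\Lambda\kappa\|_2\le(XD)^{1/2}$, and so

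$$
\|p\|_\infty^2\le\|p\|_2^2/L+2\|p\|_2\|p'\|_2\lesssim X^4+X^{3/2}D^{1/2}. \tag{8}
$$

The term in $1/L$ is absent on an open trail. Splitting $\kappa=p+(\kappa-p)$ gives

$$
M^2\lesssim\|p\|_\infty^4X^2+\kappa_*^4D^2\lesssim X^{10}+X^5D+\kappa_*^4D^2 .
$$

For small $\kappa_*$, another use of Young's inequality gives $E_+\le E+CX^{10}$. ∎

### B. Length and area

A *figure-eight* is a circuit whose turning number $m=\int\kappa/2\pi$ is zero. A *loop road* is an open road with $\theta(-\infty)=0$, $\theta(+\infty)=2\pi$ and finite excess length

$$
L:=\int(1-\cos\theta)\,dl .
$$

Up to an isometry, any road that turns through a net $360^\circ$ between two straights is a loop road. On circuits, $L$ is the ordinary length and $\mathcal A$ is the signed enclosed area.

By (2), the turning number and the limits of $\theta$ pass unchanged to the follower. In both cases

$$
L_+-L=\int(g-1)\,dl. \tag{9}
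$$

For a loop road this follows by differentiating the first equation of (2), whose real part gives $g\cos(\theta+\varphi)=\cos\theta-(\varepsilon\sin\theta)'$.

The next result says that, to second order, a non-amplifying follower drives a shorter path than its predecessor.

**Proposition 4 (Shortening).** *For an admissible trail, let $a=\|\Lambda\kappa\|_2$ and $b=\|(1+s)^{-1}\Lambda\kappa\|_2$. Then*

$$
\|\kappa_+'\|_2+\|\varepsilon\|_\infty\lesssim a,\qquad
\int(g-1)\le-cb^2+C\kappa_*a^2 .
$$

*On a circuit, also $|\mathcal A_+-\mathcal A|\lesssim a^2$.*

*Proof.* Now put $p=(1+s)^{-1}\kappa$, so that $\kappa=p+p'$ and $\|p'\|_2=a$. Write $(1+s)W=1+w_0s+s^2W_2$. On the imaginary axis, $W_2=O(1/(1+|\nu|))$. Thus $W\kappa=p+w_0p'+v'$, where $v=W_2p'$ and $\|v\|_{H^1}\lesssim a$.

Let $y=z-z_*(p)$. By (A2) and (1), its first two components are $\varepsilon$ and $\varphi$. The functions $y,p,p',v'$ are $O_\infty(\kappa_*)$. Expanding $F$ about its zero $(z_*(p),p,p)$ gives

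$$
y'=A(p)y+B_1(p)p'+B_2(p)v'+r,\qquad
|r|\lesssim\kappa_*\bigl(|y|^2+|p'|^2+|v'|^2\bigr). \tag{10}
$$

The coefficients are smooth, and $A(0)=A$. The factor $\kappa_*$ appears because the second derivatives of $F$ vanish at zero.

The function $y_0=z^{\rm lin}-\partial_kz_*(0)p$ solves (10) with $r=0$ and the coefficients frozen at $p=0$. By (A1) and the smallness of $\kappa_*$,

$$
\|y\|_{H^1}\lesssim a,\qquad\|y-y_0\|_2\lesssim\kappa_*a,\qquad\|r\|_1\lesssim\kappa_*a^2 .
$$

Hence $\|z'\|_2\lesssim a$, and the first claim follows.

For a weight $\chi(p)$ equal to $1$ or $p$, let $J(p)$ be $\chi(p)$ times the first row of $A(p)^{-1}$. Multiply (10) by $J(p)$ and integrate. The term $JB_1p'$ is a total derivative. Integrating the others by parts,

$$
\int\chi(p)\varepsilon=-\int p'\,(\partial_pJ)\,y+\int p'\,\partial_p(JB_2)\,v-\int Jr. \tag{11}
$$

On a circuit, $\chi=1$ gives $|\int\varepsilon|\lesssim a^2$. The area claim follows from $\mathcal A_+-\mathcal A=-\int\varepsilon+\frac12\int\kappa\varepsilon^2$.

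For $\chi=p$, subtract from (11) the same identity for the frozen equation. The coefficients differ by $O(\kappa_*)$, so $\int p(\varepsilon-H\kappa)=O(\kappa_*a^2)$. Cauchy–Schwarz gives the same bound for $\int p'(\varepsilon-H\kappa)$. Since $g-1=-\kappa\varepsilon+\frac12\varphi^2(1+O(\kappa_*))$,

$$
\int(g-1)=\int\Bigl(-\kappa H\kappa+\tfrac12(sH\kappa)^2\Bigr)+O(\kappa_*a^2).
$$

The quadratic form on the right has the symbol

$$
-\operatorname{Re}H+\tfrac12\nu^2|H|^2=-\frac{1-|Q(j\nu)|^2}{2\nu^2}. \tag{12}
$$

By (3), the form is at most $-cb^2$. ∎

At short wavelengths $b$ does not control $a$, so length alone need not decrease. The smoothing done by the previous vehicle makes up the difference.

**Proposition 5 (A decreasing quantity).** *There is $\mu>0$ such that, on every admissible circuit or loop road, $U_i:=L_i+\mu a_{i-1}^2$ satisfies*

$$
U_1\le L_0+CE_0,\qquad U_{i+1}\le U_i-\tfrac{\mu}{2}a_i^2\quad(1\le i<N). \tag{13}
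$$

*Proof.* The first bound follows from (9), Proposition 4 and $a_0^2\le E_0$. For $i\ge1$, Cauchy–Schwarz in frequency gives

$$
a_i^2\le\|\kappa_i'\|_2\,b_i\le Ca_{i-1}b_i\le\tfrac12a_{i-1}^2+Cb_i^2 .
$$

So for some $\mu>0$ independent of $\kappa_*$, Proposition 4 gives $L_{i+1}-L_i\le\mu a_{i-1}^2-(2\mu-C\kappa_*)a_i^2$. Take $C\kappa_*\le\mu/2$. ∎

### C. The fourth-power law

**Theorem 1 (Survival number).** *Assume (A1)–(A3), and let the road be admissible.*

*(a) There is $E_*>0$, depending on $\kappa_*$, such that $E_0\le E_*$ implies $N>cE_0^{-4}$.*

*(b) On a figure-eight or a loop road, $N\le1+C(L_0+E_0)^4$.*

*In particular, let $\Gamma$ be a figure-eight or loop road with curvature in $L^2\cap L^\infty$. For large $R$, the road $R\,\Gamma(l/R)$ has $c_\Gamma R^4\le N\le C_\Gamma R^4$.*

*Proof.* (a) While the trails are admissible, Proposition 3 gives $E_{i+1}^{-4}\ge E_i^{-4}-4C$. Hence $E_i\le2E_0$ for $i\le cE_0^{-4}$. For small $E_*$, (6) then makes the next trail admissible, and induction completes the proof.

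(b) We first show that every trail with index $1\le i\le N$ satisfies

$$
\|\kappa'\|_2\ge\tfrac12L^{-3/2}. \tag{14}
$$

On a figure-eight, $\kappa$ vanishes somewhere, and $|\kappa|\ge2\pi/L$ somewhere by Fenchel's inequality. Cauchy–Schwarz gives (14).

On a loop road, take an interval on which $\theta$ passes from $\pi/2$ to $3\pi/2$ while staying between these values. Its length is at most $L$, so $k:=\kappa(l_1)\ge\pi/L$ at some point $l_1$. If (14) fails, then $|\kappa-k|\le1/L\le k/\pi$ on $I=[l_1,l_1+4L]$. Therefore

$$
\int_I\cos\theta=\frac1k\int_I(\sin\theta)'+\int_I\Bigl(1-\frac\kappa k\Bigr)\cos\theta\le\frac2k+\frac{4L}\pi<2L .
$$

This gives $\int_I(1-\cos\theta)>2L$, contrary to the definition of $L$.

By (14) and Proposition 4, $a_i^2\gtrsim L_{i+1}^{-3}\ge U_{i+1}^{-3}$. With (13),

$$
U_i^4-U_{i+1}^4\ge4U_{i+1}^3(U_i-U_{i+1})\ge c\qquad(1\le i<N).
$$

Summing proves (b). Enlargement multiplies $L_0$ by $R$ and divides $E_0$ by $R$, which gives the last claim. ∎

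On the enlarged road, $\|\kappa_0\|_\infty=O(R^{-1})$ and $\|\kappa_0\|_2=O(R^{-1/2})$. Yet $\|\kappa_N\|_\infty>\kappa_*$, and (6) gives $\|\kappa_{N-1}\|_2\gtrsim\kappa_*$. The $L^2$ gain from road curvature to trail curvature is thus unbounded along the convoy, although its linearization is at most one. The cause is non-amplification itself. By (12) it shortens the trails, and a loop that keeps shortening must tighten.

### D. Circuits

**Theorem 2 (Breakdown or a circle).** *Assume (A1)–(A3), and let the road be an admissible circuit with turning number $m$.*

*(a) If $N=\infty$, then $m\neq0$, and the trails converge geometrically, in Hausdorff distance, to a fixed circle traversed $|m|$ times. Their distance from the road is therefore bounded uniformly in $i$.*

*(b) For every $B$ there is $\epsilon>0$ such that $N=\infty$ whenever*

$$
E_0L_0\le B,\qquad 4\pi|\mathcal A_0|\ge(1-\epsilon)L_0^2,\qquad L_0\ge1/\epsilon .
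$$

*Proof.* (a) Theorem 1 gives $m\ne0$. We use a Fourier inequality of the kind studied in [13]. Expand a trail as $\sum_k\hat\gamma_ke^{j\nu_kl}$, with $\nu_k=2\pi k/L$. Since $\gamma''-j\nu_m\gamma'=j(\kappa-\nu_m)\gamma'$,

$$
L-2\nu_m\mathcal A=L\sum_k\nu_k(\nu_k-\nu_m)|\hat\gamma_k|^2,\qquad
\|\kappa-\nu_m\|_2^2=L\sum_k\nu_k^2(\nu_k-\nu_m)^2|\hat\gamma_k|^2 .
$$

Each nonzero $|\nu_k(\nu_k-\nu_m)|$ is at least $(2\pi/L)^2$, and $\nu_m$ is the mean of $\kappa$. Poincaré's inequality gives

$$
|L^2-4\pi m\mathcal A|\le L^5\|\kappa'\|_2^2. \tag{15}
$$

By (13), $T_i:=\sum_{k\ge i}a_k^2$ is finite, and $L_i$ and $U_i$ have a common limit $L_\infty\ge2\pi|m|/\kappa_*$. By Proposition 4, $|\mathcal A_i-\mathcal A_\infty|\lesssim T_i$ for some $\mathcal A_\infty$, and (15) gives $L_\infty^2=4\pi m\mathcal A_\infty$. Applying (15) again and dividing by $L_i+L_\infty$,

$$
L_i-L_\infty\le C_0a_{i-1}^2+C\kappa_*T_i ,
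$$

where $C_0$ may depend on the road. Also $\frac\mu2T_i\le U_i-L_\infty$ by (13). For small $\kappa_*$ these combine to give $T_i\le C_1a_{i-1}^2=C_1(T_{i-1}-T_i)$. So $a_i$ decays geometrically.

Consecutive trails are within Hausdorff distance $\|\varepsilon\|_\infty\lesssim a_i$, so they converge geometrically. The limit is a circle because $\|\kappa_i-2\pi m/L_i\|_\infty\le L_i^{1/2}\|\kappa_i'\|_2\to0$.

(b) Take $(2B+1)\epsilon\le\min(E_*,1)$. For finite $i\le N$, (13) gives

$$
\sum_{k<i}a_k^2\lesssim L_0+C-L_i .
$$

Hence $L_i\le L_0+C$ and $|\mathcal A_i-\mathcal A_0|\lesssim L_0$. The isoperimetric inequality $L_i^2\ge4\pi|\mathcal A_i|$ now gives $L_i\ge(1-C\epsilon)L_0$. Substituting this back,

$$
\sum_{1\le k\le i}\|\kappa_k'\|_2^2\lesssim\epsilon L_0. \tag{16}
$$

Since $(2\pi m)^2\le E_0L_0\le B$, Poincaré's inequality gives $E_k\le2B/L_0+L_0^2\|\kappa_k'\|_2^2$ for small $\epsilon$.

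Call $i<N$ *good* if $E_i\le(2B+1)/L_0$. The index $0$ is good. By Theorem 1(a), the $\lfloor cL_0^4/(2B+1)^4\rfloor$ trails after a good one are admissible. By (16), one of them has $\|\kappa_k'\|_2^2\le C\epsilon(2B+1)^4L_0^{-3}$, and for small $\epsilon$ it is good. There are thus infinitely many good indices. ∎

*Remark.* Propositions 2–4 concern one follower at a time. Theorems 1 and 2 therefore hold for any sequence of vehicles drawn from finitely many loads and designs, each satisfying (A1)–(A3).

### E. Feedforward mismatch

An underestimated feedforward gives $\|Q\|_\infty>1$ [1, Prop. 2]. A small overestimate adds attenuation near zero frequency and preserves $|Q|<1$ elsewhere, so it looks like a safe response to an unknown load. It halves the exponent in Theorem 1.

**Proposition 6 (Overestimated feedforward).** *Assume (A1), $H(0)>0$ and $|Q(j\nu)|<1$ for $\nu\neq0$. Then $N>cE_0^{-2}$ on admissible roads with small $E_0$, and $N\le1+C(L_0+E_0)^2$ on every admissible circuit or loop road. The constants and the permitted $\kappa_*$ depend on the mismatch.*

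*Proof.* Now $1-|Q|^2\ge c\lambda^2$. Put $X=\|\kappa\|_2$, $p=(1+s)^{-1}\kappa$ and $a=\|p'\|_2$. By (4) with $q=4$ and $q=4/3$,

$$
E_+=\int h^2g\le E-ca^2+C\|\kappa\|_4^4 .
$$

As in (8), $\|\kappa\|_4^4\lesssim X^6+X^3a+\kappa_*^2a^2$. Hence $E_+\le E+CE^3$, and the lower bound follows as in Theorem 1(a).

By (4) and (12), $L_+-L\le-c\|p\|_2^2+C\kappa_*^2X^2$. By (6), $X_i^2\le\|\kappa_i\|_{H^1}\|p_i\|_2\lesssim X_{i-1}\|p_i\|_2$. The proof of Proposition 5 then gives (13) with $X_i$ in place of $a_i$.

Finally, $EL\ge32$. This is Fenchel's inequality on a circuit, and on a loop road it follows from $\sqrt{EL}\ge\int_0^{2\pi}\sqrt{1-\cos\theta}\,d\theta$. So $X_i^2\gtrsim E_{i+1}\gtrsim1/U_{i+1}$, and $U_i^2-U_{i+1}^2\ge c$. Summing gives the upper bound. ∎

## IV. The shape of the trails

### A. The mKdV limit

Let $\Gamma_0$ be an open unit-speed curve whose curvature $K_0$ is a Schwartz function. The focusing mKdV equation

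$$
K_\tau=c_3\Bigl(K_{xxx}+\tfrac32K^2K_x\Bigr),\qquad K(\cdot,0)=K_0, \tag{17}
$$

has a global solution, smooth in $\tau$ with values in the Schwartz class [14]. It is the curvature of the unit-speed curves $\Gamma(\cdot,\tau)$, with tangent angle $\Theta$, that start from $\Gamma_0$ and obey [7]

$$
\Gamma_\tau=c_3\bigl(jK_x+\tfrac12K^2\bigr)e^{j\Theta},\qquad
\Theta_\tau=c_3\bigl(K_{xx}+\tfrac12K^3\bigr). \tag{18}
$$

We fix the origin of each follower's arc length by $\sigma(l)=l+S(l)$, where $S(l)=\int_{-\infty}^l(g-1)$.

**Theorem 3 (Long-convoy limit).** *Assume (A1)–(A3), let $\gamma_0(l)=R\,\Gamma_0(l/R)$, and fix $T>0$. There is $C_T$ such that, for large $R$, all $0\le i\le TR^3$ and all $x\in\mathbb R$,*

$$
\bigl|R^{-1}\gamma_i(Rx)-\Gamma(x,i/R^3)\bigr|+\bigl|R\kappa_i(Rx)-K(x,i/R^3)\bigr|\le C_TR^{-1/2}.
$$

*Proof.* We treat the convoy as a difference scheme and prove consistency and stability, in the manner of Strang [15]. Constants may now depend on $K_0$ and $T$. Put $\eta=1/R$ and $u_i(l)=\eta K(\eta l,i\eta^3)$. Write $u=u_i$. Bars denote the response (1) to a trail of curvature $u$, and $u_+$ is the resulting curvature.

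*Step 1: consistency.* Write $v=\mathcal O(\eta^k)$ if $\|v^{(n)}\|_q\le C_n\eta^{k+n-1/q}$ for all $n\ge0$ and $1\le q\le\infty$. Then $u=\mathcal O(\eta)$.

Also $\bar z=\mathcal O(\eta)$. The case $n=0$ is (4). By induction, $\bar z^{(n)}$ solves a linear equation with matrix $A+O(\eta^2)$ and forcing $O_q(\eta^{1+n-1/q})$, and (A1) gives the required bound. Consequently $\bar z-\bar z^{\rm lin}=\mathcal O(\eta^3)$.

The kernel of $H$ decays exponentially, so Taylor's formula gives $Hu=c_3u'+\mathcal O(\eta^3)$. From (1) and (2) we obtain in turn

$$
\begin{gathered}
\bar\varepsilon=c_3u'+\mathcal O(\eta^3),\qquad
\bar\varphi=c_3u''+\mathcal O(\eta^4),\qquad
\bar g=1-c_3uu'+\mathcal O(\eta^4),\\
\bar S=-\tfrac12c_3u^2+O_\infty(\eta^3),\qquad
\bar h=u+c_3(u'''+u^2u')+\mathcal O(\eta^5).
\end{gathered} \tag{19}
$$

By (17), $u_{i+1}=u+c_3(u'''+\frac32u^2u')+\mathcal O(\eta^7)$. Composition with $\bar\sigma=l+\bar S$ adds $-\frac12c_3u^2u'+O_2(\eta^{9/2})$. Thus $u_{i+1}\circ\bar\sigma=\bar h+O_2(\eta^{9/2})$. Since $u_+\circ\bar\sigma=\bar h$,

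$$
\|u_+-u_{i+1}\|_2\lesssim\eta^{9/2},\qquad
\|u_+'\|_2\lesssim\eta^{3/2},\qquad\|u_+'\|_\infty\lesssim\eta^2. \tag{20}
$$

By interpolation, $\|u_+-u_{i+1}\|_\infty\lesssim\eta^3$.

*Step 2: stability.* Let $\kappa=u+\rho$, where $r:=\|\rho\|_2$ and $\|\rho\|_\infty$ are at most $\eta^{5/4}$. Put $D=\|\Lambda^2\rho\|_2$. We claim that

$$
\|\kappa_+-u_+\|_2^2\le(1+C\eta^3)r^2-cD^2,\qquad\|\kappa_+-u_+\|_\infty\lesssim r. \tag{21}
$$

Let $\Delta$ denote the response to $\kappa$ minus the response to $u$. Put $p=(1-\Lambda^2)\rho$ and $Y=\eta^3r+\eta^{3/2}D$. By (5), $\|\Delta\tilde z\|_{H^1}\lesssim\eta^2r$ and $\|\Delta z\|_\infty\lesssim\|\Delta z\|_{H^1}\lesssim r$. The multiplier bounds in Proposition 3 give

$$
\|p'\|_2\lesssim(rD)^{1/2}\le\eta^{-9/4}Y,\qquad
\|\Delta\varphi\|_2+\|\Delta\varepsilon-c_3p'\|_2\lesssim D+\eta^2r\le\eta^{-3/2}Y. \tag{22}
$$

From $g-1=-\kappa\varepsilon+(1-\kappa\varepsilon)(\sec\varphi-1)$,

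$$
\Delta g+c_3up'=-u(\Delta\varepsilon-c_3p')-\rho\bar\varepsilon-\rho\Delta\varepsilon
+O\bigl((|\varphi|+|\bar\varphi|)|\Delta\varphi|+\bar\varphi^2|\Delta(\kappa\varepsilon)|\bigr).
$$

By (19), (22) and $r\le\eta^{-3}Y$, each term on the right is both $O_2(\eta^{-1}Y)$ and $O_1(\eta^{-3/2}Y)$. Integrating $up'$ by parts, and using $\|u'p\|_1\lesssim\eta^{3/2}r$, we get

$$
\Delta g=-c_3up'+O_2(\eta^{-1}Y),\qquad
\Delta S=-c_3up+O_\infty(\eta^{-3/2}Y). \tag{23}
$$

In particular, $\|\Delta g\|_2\lesssim\eta^{-5/4}Y$ and $\|\Delta S\|_\infty\lesssim\eta r+D$.

Next,

$$
(\kappa_+-u_+)\circ\sigma=\Delta h-\Delta S\int_0^1u_+'(\bar\sigma+t\Delta S)\,dt .
$$

Each map $\bar\sigma+t\Delta S$ has derivative at least $1/2$. By (20), the integral is therefore $O_2(\eta^{3/2})$ and $O_\infty(\eta^2)$. By (23), its product with $\Delta S$ is $O_2(Y)$ and $O_\infty(r)$. This proves the second part of (21).

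Let $\chi=g\cdot\bigl((\kappa_+-u_+)\circ\sigma\bigr)$. From $gh=\kappa+\varphi'$ we have $g\Delta h=\rho+\Delta\varphi'-\bar h\Delta g$. Hence

$$
\chi=Q\rho+\Delta\tilde\varphi'+c_3u^2p'+O_2(Y).
$$

We have $\|\chi\|_2\lesssim r$, $\|\chi\|_\infty\lesssim\eta^{5/4}$ and $|1/g-1|\lesssim\eta^3+|\Delta g|$. The two middle terms of $\chi$ are $O_2(\eta^2r)$. It follows that

$$
\|\kappa_+-u_+\|_2^2=\int\frac{\chi^2}g
=\|Q\rho\|_2^2+2\int Q\rho\,\bigl(\Delta\tilde\varphi'+c_3u^2p'\bigr)+O(rY).
$$

Both cross terms are $O(rY)$. First, $Q\rho-p=O_2(D)$, so

$$
\int Q\rho\,u^2p'=-\int uu'p^2+O(\eta^2rD)=O(rY).
$$

For the other, integrate by parts and write $\Delta\tilde\varphi=\Delta\tilde\varepsilon'+\Delta(\varphi-\varepsilon')$. By (7), the first piece contributes $O(\eta^2rD)$. Since $\varphi-\varepsilon'=\kappa\varepsilon\tan\varphi-(\tan\varphi-\varphi)$,

$$
\|\Delta(\varphi-\varepsilon')\|_2\lesssim\eta^{9/4}\|\Delta\varphi\|_2+\eta^4r\lesssim Y,
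$$

while $\|(Q\rho)'\|_2\lesssim r$.

By (3), $\|\kappa_+-u_+\|_2^2\le r^2-cD^2+C(\eta^3r^2+\eta^{3/2}rD)$. Young's inequality gives (21).

*Step 3: curvature.* Let $\rho_i=\kappa_i-u_i$, so that $\rho_0=0$. As long as the hypothesis of Step 2 holds, (20) and (21) give

$$
r_{i+1}^2+cD_i^2\le(1+C\eta^3)r_i^2+C\eta^6,\qquad\|\rho_{i+1}\|_\infty\lesssim r_i+\eta^3 .
$$

The discrete Gronwall inequality yields, for $i\le T\eta^{-3}$,

$$
r_i+\|\rho_i\|_\infty\lesssim\eta^{3/2},\qquad\sum_{k<i}D_k^2\lesssim\eta^3. \tag{24}
$$

For small $\eta$ this preserves the hypothesis of Step 2, so (24) holds throughout by induction. It is the curvature estimate. By Cauchy–Schwarz, it also gives $\sum_{k<i}D_k\lesssim1$.

*Step 4: position.* By (19), (23) and (24), $S=-\frac12c_3u^2+O_\infty(\eta^{5/2}+D_i)$. Let $\alpha_i(l)=\theta_i(l)-\Theta(\eta l,i\eta^3)$. By (2),

$$
\theta_{i+1}(l)=\theta_i(l)+\varphi(l)-\int_l^{l+S}\kappa_{i+1}.
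$$

Comparison with (18) gives $|\alpha_{i+1}-\alpha_i|\lesssim|\Delta\varphi|+\eta^{7/2}+\eta D_i$. On any interval of length $1/\eta$, the mean of $|\Delta\varphi|$ is $\lesssim\eta^{1/2}(D_i+\eta^{7/2})$ by (22). Summing over vehicles, the mean of $|\alpha_i|$ is $O(\eta^{1/2})$. Since $\alpha_i'=\rho_i$, its oscillation on the interval is $O(\eta)$. Hence $\|\alpha_i\|_\infty\lesssim\eta^{1/2}$.

Finally, let $\beta_i(l)=\gamma_i(l)-\eta^{-1}\Gamma(\eta l,i\eta^3)$. By (2),

$$
\gamma_{i+1}(l)=\gamma_i(l)+j\varepsilon e^{j\theta_i}-\int_l^{l+S}e^{j\theta_{i+1}} .
$$

Comparison with (18) gives $|\beta_{i+1}-\beta_i|\lesssim|\Delta\varepsilon|+\eta^{5/2}+D_i$. By (22), the mean of $|\Delta\varepsilon|$ on the same interval is

$$
\lesssim\eta^{1/2}\bigl((r_iD_i)^{1/2}+\eta^2r_i\bigr)\lesssim\eta^{5/2}+D_i .
$$

So the mean of $|\beta_i|$ is $O(\eta^{-1/2})$. Its oscillation has the same bound, because $|\beta_i'|\le|\alpha_i|$. Thus $\eta\|\beta_i\|_\infty\lesssim\eta^{1/2}$. ∎

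### B. Bends of more than half a turn

The solitons of (17) are $K=\pm2k\operatorname{sech}k(x+c_3k^2\tau-x_0)$. The curve with this curvature is Euler's elastic loop, which turns through $360^\circ$ and crosses itself transversally.

Suppose $c_3\ne0$. Then $q(x,t)=\frac12K(-x\operatorname{sgn}c_3,\,t/|c_3|)$ solves $q_t+q_{xxx}+6q^2q_x=0$. Let $\mathfrak a(\zeta)$ be the reciprocal transmission coefficient of the Zakharov–Shabat system

$$
\Psi_x=\begin{bmatrix}-j\zeta&q\\-q&j\zeta\end{bmatrix}\Psi
$$

at $t=0$. Following [16, Def. 1.5], call $K_0$ *generic* if $\mathfrak a$ has finitely many zeros, all simple and non-real, and the associated solitons and breathers have distinct velocities. Chen and Liu proved that $q$ then resolves into these solitons and breathers and a decaying remainder [16, Thm. 1.10]. In particular, a zero $\zeta=jk/2$ gives a soliton $\pm k\operatorname{sech}k(x-k^2t-x_1)$, to which $q$ converges on bounded windows moving with it.

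**Corollary 1 (Loop shedding).** *Assume (A1)–(A3) and $c_3\neq0$. Let $K_0$ be smooth, compactly supported and generic, with $\pi<|\int K_0|<3\pi$. There is $k>0$ such that, for every large $\tau$ and all $R\ge R_0(\tau)$, vehicle $\lfloor\tau R^3\rfloor$ drives a self-crossing loop near $l=-c_3k^2\tau R$, a value of arc length at which the road is straight.*

*Proof.* On the positive imaginary axis, $\mathfrak a$ is real and continuous, and it tends to $1$ at infinity. At $\zeta=0$ the system is a rotation, so $\mathfrak a(0)=\cos(\frac12\int K_0)<0$. Hence $\mathfrak a(jk/2)=0$ for some $k>0$.

Choose a window that contains the self-crossing of the corresponding Euler loop. For large $\tau$, $K$ is uniformly close to the soliton on the moving window. By Theorem 3, so is the rescaled curvature of the trail when $R$ is large. Up to a rigid motion, the two arcs are then close in $C^1$, and the transversal crossing persists. ∎

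The half turn is the threshold for this mechanism. If $\int|K_0|<\pi$, the system has no eigenvalues [17], and the limit flow has no solitons. When $c_3>0$, the loop moves back along the approach to the bend from one vehicle to the next.

*Orders of magnitude.* For the unladen vehicle and the gains $K_B$ of [1] at $25$ m/s, expanding $Q$ gives $c_3\approx820\ \mathrm m^3$ and $c_4\approx7000\ \mathrm m^4$. For these gains, the bound on $|Q|$ rests on the numerical evidence in [1]. The scale $R^3/c_3$ is about $2\times10^4$ vehicles for bends of radius $250$ m, so loop shedding is a phenomenon of very long chains.

## V. Conclusions

For predecessor-only following under (A1)–(A3), a road of size $R$ sets two scales for the convoy.

- Over order $R^3$ vehicles, the trails on a smooth open road move by the mKdV flow.
- Curvature stays small for at least order $R^4$ vehicles. On figure-eights and loop roads it stays small for no longer than that order.

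On circuits, the only alternative to breakdown is convergence to a circle. Overestimating the feedforward removes this alternative and lowers the survival number to order $R^2$, which gives a further reason to calibrate it.

The constants have not been evaluated, and the model omits noise, sampling of the trail and speed changes. Nothing is claimed after the curvature exceeds $\kappa_*$. Whether the loop in Corollary 1 always goes on to cause breakdown remains open.

## References

[1] N. Kumar, S. Li, and S. Darbha, "Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty," arXiv:2611.20320, 2026.

[2] N. Somisetty and S. Darbha, "Lateral string stability in autonomous & connected vehicle platoons," arXiv:2411.07540, 2024.

[3] S. Li, S. Darbha, and Y. Zhou, "Lateral string stability for vehicle platoons: Formulation, definition, and analysis," arXiv:2605.01731, 2026.

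[4] S. Li, S. Darbha, and Y. Zhou, "Robust lateral string stability and error attenuation for heterogeneous vehicle platoons," arXiv:2611.30307, 2026.

[5] A. M. Bruckstein, "Why the ant trails look so straight and nice," *Math. Intelligencer*, vol. 15, 1993.

[6] S. L. Smith, M. E. Broucke, and B. A. Francis, "Curve shortening and the rendezvous problem for mobile autonomous robots," arXiv:cs/0605070, 2006.

[7] R. E. Goldstein and D. M. Petrich, "The Korteweg–de Vries hierarchy as dynamics of closed curves in the plane," *Phys. Rev. Lett.*, vol. 67, 1991.

[8] G. Bor, M. Levi, R. Perline, and S. Tabachnikov, "Tire tracks and integrable curve evolution," arXiv:1705.06314, 2017.

[9] D. A. Kurtze, "Solitons and kinks in a general car-following model," arXiv:1206.5195, 2012.

[10] K.-S. Chou, "A blow-up criterion for the curve shortening flow by surface diffusion," *Hokkaido Math. J.*, vol. 32, 2003.

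[11] G. Wheeler, "On the curve diffusion flow of closed plane curves," *Ann. Mat. Pura Appl.*, vol. 192, pp. 931–950, 2013.

[12] G. Wheeler, "Convergence for global curve diffusion flows," arXiv:2004.08494, 2020.

[13] T. Nagasawa and K. Nakamura, "Interpolation inequalities between the deviation of curvature and the isoperimetric ratio with applications to geometric flows," *Adv. Differential Equations*, vol. 24, 2019.

[14] T. Kato, "On the Cauchy problem for the (generalized) Korteweg–de Vries equation," in *Studies in Applied Mathematics*, Adv. Math. Suppl. Stud., vol. 8, 1983.

[15] G. Strang, "Accurate partial difference methods II: Non-linear problems," *Numer. Math.*, vol. 6, 1964.

[16] G. Chen and J. Liu, "Soliton resolution for the modified KdV equation," arXiv:1907.07115, 2019.

[17] M. Klaus and J. K. Shaw, "On the eigenvalues of Zakharov–Shabat systems," *SIAM J. Math. Anal.*, vol. 34, 2003.
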